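# Chaotic Iteration with Lost Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt's Chaotic Iteration Theorem states that all fair iterations of finitely many inflationary and monotonic functions have the same limit. It requires that the functions be applied one at a time. We remove this requirement and allow applications to overlap and to overwrite each other's results. The theorem then fails in general, but it holds again, almost surely and on every domain it originally covered, if contention is bounded and writes are dropped at random. We determine exactly for which kinds of memory cells the conclusion holds. Dropping writes also lowers the worst-case number of write attempts on a cell of height $h$ with $c$ competing processors from $\binom{c+h}{c}-1$ to at most $ech$ in expectation. This yields a generic constraint propagation algorithm without locks whose expected number of function applications is within a constant factor of the sequential bound.

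*Keywords:* chaotic iteration, constraint propagation, asynchronous algorithms, probabilistic writes.

## 1 Introduction

### 1.1 Motivation

Apt [1] derived many constraint propagation algorithms from one fact: the limit of a fair iteration of inflationary and monotonic functions does not depend on the order in which they are applied. No finiteness or continuity assumption is needed. The proof does need each application to start from the result of the previous one, so that the computed values increase.

This is no longer so when several processors use ordinary reads and writes on a common store. A processor may read a component, pause, and then replace a better value by its own. Talbot, Pinel and Bouvry [16] and Garg and Garg [11] showed that the right result is still reached on finite domains, provided that only changed components are written. On infinite domains the result can be wrong, and on finite ones the cost can be exponential, as we shall see.

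Both problems disappear when each write is carried out only with a certain probability. In Section 2 we prove the following.

- With such writes the Chaotic Iteration Theorem holds almost surely, under its original assumptions on the domain and the functions, for any finite number of processors running at arbitrary speeds.
- This case and two essentially known ones are the only kinds of cells for which the theorem survives.
- The loss in the speed of convergence is linear in the contention, up to a logarithmic factor. For the work on a cell of finite height we obtain sharp bounds, with and without dropping.

In Section 3 we derive a concurrent version of Apt's generic algorithm CI. In Section 4 we discuss earlier work and show that, without probabilistic writes, $k$ processors that may stop need $k$ cells where we use one.

### 1.2 Preliminaries

We use the terminology of [1]. An *$\sqcup$-po* is a partial order $\sqsubseteq$ with a least element $\bot$ in which every pair of elements and every increasing sequence has a least upper bound. It has the *finite chain property* if it contains no infinite strictly increasing sequence. Its *height* is the supremum of the lengths $h$ of the chains $a_0\sqsubset\dots\sqsubset a_h$. A function $g$ is *inflationary* if always $x\sqsubseteq g(x)$, and *monotonic* if it preserves the order.

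Throughout, $D=D_1\times\dots\times D_n$ is a product of $\sqcup$-po's, each with at least two elements, and $x[j]$ is the $j$-th component of $x\in D$. Further, $F=(f_1,\dots,f_k)$ is a family of inflationary and monotonic functions on $D$. Each $f_i$ comes with a nonempty *write set* $w_i\subseteq[1..n]$ such that $f_i(x)[j]=x[j]$ for $j\notin w_i$. One can always take $w_i=[1..n]$. Put
$$f(x):=\bigsqcup_{i=1}^k f_i(x),\qquad f{\uparrow}m:=f^m(\bot),\qquad \lim F:=\bigsqcup_{m\ge0}f{\uparrow}m .$$

The Chaotic Iteration Theorem of [1], which goes back to Cousot and Cousot [9], reads as follows. If $d_0=\bot$, $d_t=f_{i_t}(d_{t-1})$, and every index occurs infinitely often in $i_1,i_2,\dots$, then $\bigsqcup_t d_t=\lim F$.

Our sequences need not increase, so we extend the notion of limit.

**Definition 1.** Let $d_0,d_1,\dots$ be a sequence in $D$.

- An element $x$ is an *eventual lower bound* if $x\sqsubseteq d_t$ for all large $t$.
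- The sequence *converges to* $z$ if $d_t\sqsubseteq z$ for all $t$ and $z$ is the least upper bound of the eventual lower bounds. □

For an increasing sequence this means $z=\bigsqcup_t d_t$.

**Note 1.** Every common fixpoint of $F$ is above all $f{\uparrow}m$. If the sequence $f{\uparrow}m$ stabilizes, then $\lim F$ is the least common fixpoint of $F$.

**Proof.** The first claim follows by induction on $m$. For the second, $z=f(z)$ implies $z\sqsubseteq f_i(z)\sqsubseteq z$. □

## 2 Asynchronous Iterations

### 2.1 Cells and Schedulers

Component $j$ is stored in *cell* $j$. The cell has a *write probability* $q_j\in(0,1]$ and is either *guarded* or *unguarded*. A guarded cell is written only when the computed value differs from the value that was read. The guard does not consult the current content of the cell.

**Definition 2.** An *asynchronous iteration* of $F$ is a sequence $d_0=\bot,d_1,d_2,\dots$ generated as follows.

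- The *step* at time $t\ge1$ consists of a *pair* $(i,j)$ with $j\in w_i$ and of *sources* $\sigma_t(1),\dots,\sigma_t(n)\in[0..t-1]$. Its *view* is
$$x_t:=(d_{\sigma_t(1)}[1],\dots,d_{\sigma_t(n)}[n]).$$
The step is *fresh* if all its sources equal $t-1$.
- The step is an *attempt* on $j$, unless $j$ is guarded and $f_i(x_t)[j]=x_t[j]$. The attempt *reads* $x_t[j]$ and *proposes* $f_i(x_t)[j]$. Its *window* is $[\sigma_t(j)+1..t]$.
- An attempt succeeds with probability $q_j$, as decided by a new independent coin. It is then called a *write*, and $d_t$ is $d_{t-1}$ with component $j$ replaced by the proposed value. In all other cases $d_t=d_{t-1}$. □

**Definition 3.** The *history* $H_t$ consists of the steps and coin outcomes up to time $t$.

- A *scheduler* chooses the step at time $t$ as a function of $H_{t-1}$, in such a way that almost surely $\sigma_t(j)\to\infty$ for every $j$.
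- It is *fair* if almost surely every pair occurs infinitely often.
- Each cell has a *contention bound* $c_j\in\{1,2,\dots,\infty\}$. We admit only schedulers under which no time lies in the windows of more than $c_j$ attempts on $j$. □

So the scheduler may know $F$ and the whole past, but it commits to an attempt before seeing its coin. Schedulers with their own random choices are covered by conditioning on these choices. If all $q_j$ equal 1, nothing is random and "almost surely" can be deleted from our results.

Suppose that $p$ processors share the store, and each reads the current content of cell $j$ between any two of its own attempts on $j$. Then the windows of one processor are disjoint, so we can take $c_j=p$, however long the processors pause. Alternatively, if the values read may be outdated but always $t-\sigma_t(j)\le\tau$, we can take $c_j=\tau$.

**Example 1.** Consider real variables $x,y\in[0,2]$ with the constraints $2x\ge y+1$, $y\ge x$ and $2x\ge3$. Propagation of the lower bounds $(a,b)\in[0,2]^2$ uses the functions
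$$f_1(a,b)=(\max(a,\tfrac{b+1}2),b),\quad f_2(a,b)=(a,\max(a,b)),\quad f_3(a,b)=(\max(a,\tfrac32),b).$$
Every fair sequential iteration stabilizes at $(\frac32,\frac32)$.

Now take two processors and guarded cells with $q_1=q_2=1$. In a state $(b,b)$ with $b<1$, the first processor evaluates $f_1$. Before it stores the result, the second applies $f_3$ and writes $\frac32$. The first overwrites this by $\frac{b+1}2$ and then applies $f_2$. The new state has the same form. Repeating this from $(0,0)$ gives a fair iteration in which the bound on $y$ never reaches 1. □

### 2.2 Convergence

Put
$$\gamma_j:=q_j(1-q_j)^{c_j-1},$$
where $0^0=1$, and put $\gamma_j:=0$ if $c_j=\infty$. Thus $\gamma_j>0$ iff either $c_j=1$, or $c_j<\infty$ and $q_j<1$. For finite $c_j$ the choice $q_j=1/c_j$ maximizes $\gamma_j$ and gives $\gamma_j>1/(ec_j)$, where $e$ is Euler's number.

**Definition 4.** Cell $j$ is *safe* if at least one of the following holds:

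- (a) $j$ belongs to at most one write set;
- (b) $j$ is guarded and $D_j$ has the finite chain property;
- (c) $\gamma_j>0$. □

We need four lemmas, none of which assumes fairness.

**Lemma 1 (Soundness).** For all $t$ we have $d_t\sqsubseteq f{\uparrow}t$.

**Proof.** We use induction. The sequence $f{\uparrow}m$ increases, so both $d_{t-1}$ and $x_t$ are below $f{\uparrow}(t-1)$. Hence both $d_{t-1}$ and $f_i(x_t)$ are below $f{\uparrow}t$, and each component of $d_t$ comes from one of them. □

When a cell $j$ and an element $a\in D_j$ are fixed, we call a value in $D_j$ *good* if it is $\sqsupseteq a$, and *bad* otherwise. Since the functions are inflationary,
$$\text{an attempt that reads a good value proposes a good value.}\tag{1}$$

**Lemma 2 (Persistence).** Fix $a\in D_j$ and suppose $c_j<\infty$. If $d_t[j]$ is good, then, given $H_t$, with probability at least $(1-q_j)^{c_j-1}$ the value $d_u[j]$ is good for all $u\ge t$.

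**Proof.** Call an attempt on $j$ at a time $u>t$ a *threat* if $\sigma_u(j)<t$ and it reads a bad value. If there is a threat, then the cell was written at least once up to time $t$. Let $v\le t$ be the time of the last such write. The cell is good throughout $[v..t]$, so every threat has $\sigma_u(j)<v$. Thus $v$ lies in the window of every threat, and also in the window of the write at $v$. So there are at most $c_j-1$ threats.

Whether a step is a threat is determined before its coin is tossed. Hence, given that none of the first $l$ threats succeeds, with probability at least $1-q_j$ the next one either does not exist or fails. So with probability at least $(1-q_j)^{c_j-1}$ no threat succeeds. In that case, by induction on time, every write on $j$ after $t$ reads a good value, and by (1) it leaves the cell good. □

**Lemma 3 (Finiteness).** A cell satisfying (b) is almost surely written only finitely often.

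**Proof.** Suppose that cell $j$ is written infinitely often and $\sigma_t(j)\to\infty$. Form a tree whose nodes are $0$ and the times of these writes, the parent of $t>0$ being the last node $\le\sigma_t(j)$. If $u<u'$ are consecutive nodes, each child $t$ of $u$ has $\sigma_t(j)<u'$. So $u$ has finitely many children. By König's Lemma there is an infinite branch. The cell is guarded, so the values $d_t[j]$ increase strictly along this branch. This contradicts the finite chain property. □

**Lemma 4 (Progress).** Suppose that all cells are safe, and fix $x\in D$ and $i\in[1..k]$. Let $A$ be the event that $x$ is an eventual lower bound and all pairs $(i,j)$ with $j\in w_i$ occur infinitely often. Then almost surely on $A$, $f_i(x)$ is an eventual lower bound.

**Proof.** Fix $j$ and put $a:=f_i(x)[j]$. We show that almost surely on $A$ the event
$$B:=\{d_t[j]\text{ is good for all large }t\}$$
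occurs. For $j\notin w_i$ we have $a=x[j]$ and this is clear. So let $j\in w_i$.

*Claim.* Almost surely on $A$, the value $d_t[j]$ is good for infinitely many $t$.

*Proof.* The sources tend to infinity, so on $A$ we have $x\sqsubseteq x_t$ for all large $t$. By monotonicity,
$$f_i(x_t)[j]\text{ is good for all large }t.\tag{2}$$
Suppose that infinitely many steps with the pair $(i,j)$ are not attempts. For these steps $d_{\sigma_t(j)}[j]=f_i(x_t)[j]$, and the claim follows from (2) and $\sigma_t(j)\to\infty$.

Otherwise there are infinitely many attempts with this pair. Number them in order. The probability that those numbered $N+1,\dots,N+L$ exist and all fail is at most $(1-q_j)^L$. Letting $L\to\infty$ for each $N$, we see that almost surely infinitely many of them succeed. The claim again follows from (2). □

We now use the safety of $j$. In case (a) all writes on $j$ come from $f_i$, so by (2) all late writes are good, and the Claim gives $B$. In case (b) the content of the cell is eventually constant by Lemma 3, and the Claim gives $B$ as well.

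In case (c) the Claim and Lemma 2 show that almost surely on $A$
$$\Pr(B\mid H_t)\ge(1-q_j)^{c_j-1}>0\quad\text{for infinitely many }t.$$
Lévy's zero-one law states that, for an event $B$ determined by the whole history, $\Pr(B\mid H_t)$ converges almost surely to the indicator of $B$. Here the limit cannot be 0, so $B$ occurs. □

We can now prove the main result.

**Theorem 1 (Asynchronous Iteration).** Suppose that all cells are safe and the scheduler is fair. Then almost surely every $f{\uparrow}m$ is an eventual lower bound of the asynchronous iteration of $F$, and the iteration converges to $\lim F$.

**Proof.** The element $f{\uparrow}0=\bot$ is an eventual lower bound. If $f{\uparrow}m$ is one almost surely, then by Lemma 4 so is each $f_i(f{\uparrow}m)$, and hence so is their join $f{\uparrow}(m+1)$. Only countably many null events have been excluded, so almost surely this holds for all $m$ at once.

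By Lemma 1, $\lim F$ is above every $d_t$ and thus above every eventual lower bound. Any upper bound of the eventual lower bounds is above all $f{\uparrow}m$ and thus above $\lim F$. □

The Chaotic Iteration Theorem is the case of one cell, fresh steps and $q_1=c_1=1$. Note 1 and Lemma 1 give the following consequence.

**Corollary 1 (Stabilization).** Under the assumptions of Theorem 1, if the sequence $f{\uparrow}m$ stabilizes, then almost surely the iteration stabilizes at the least common fixpoint of $F$. □

In particular, if the two processors of Example 1 drop each write with probability $\frac12$, then under every fair scheduler they almost surely reach $(\frac32,\frac32)$ and stay there.

The list in Definition 4 cannot be extended.

**Theorem 2 (Necessity).** Let the domain $D_1$, the parameters $q_1,c_1$ and the guardedness of cell 1 be given so that (b) and (c) both fail. Then there are three inflationary and monotonic functions on $D_1\times\{0,1\}$, with write sets $\{1\},\{1\},\{2\}$, and a fair scheduler such that $(\lim F)[2]=1$ while $d_t[2]=0$ for all $t$.

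**Proof.** We first choose $a\in D_1$ and a function $g$ on $D_1$.

If the cell is unguarded, take any $a\ne\bot$ and let $g$ be the identity.

If it is guarded, there is a sequence $\bot=b_0\sqsubset b_1\sqsubset\cdots$. Put $a:=\bigsqcup_m b_m$. For $x\sqsupseteq a$ let $g(x):=x$. For any other $x$ there is a largest $m$ with $b_m\sqsubseteq x$, and we let $g(x):=x\sqcup b_{m+1}$. This function is inflationary. To check monotonicity let $x\sqsubseteq y$. If $y\sqsupseteq a$, then $g(x)\sqsubseteq x\sqcup a\sqsubseteq y=g(y)$. Otherwise both $x$ and $y$ fall under the second clause, and the index for $x$ is at most that for $y$.

In both cases no $g^m(\bot)$ is above $a$, and a step that applies $g$ to $g^m(\bot)$ is an attempt. Define
$$f_1(x,y):=(g(x),y),\qquad f_2(x,y):=(x\sqcup a,y),\qquad f_3(x,y):=\begin{cases}(x,1)&\text{if }x\sqsupseteq a,\\(x,y)&\text{otherwise.}\end{cases}$$
Then $(f{\uparrow}2)[2]=1$.

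The scheduler repeats the following phase. It makes a fresh step with $f_3$, say at time $u$. It then makes a fresh step with $f_2$. Finally it makes steps with $f_1$, with all sources equal to $u$, until one of them succeeds.

Each phase ends almost surely, so the scheduler is fair and its sources tend to infinity. A phase leads from $(g^m(\bot),0)$ to $(g^{m+1}(\bot),0)$, and $f_3$ never sees a value above $a$. It remains to check the contention bound. As (c) fails, either $c_1=\infty$, or $q_1=1$ and $c_1\ge2$. In the latter case a phase has at most two attempts on cell 1, and the windows of different phases are disjoint. □

### 2.3 Speed and Work

In a sequential iteration, $m$ rounds in each of which every function is applied suffice to pass $f{\uparrow}m$. Here is the asynchronous counterpart, valid on arbitrary $\sqcup$-po's.

Fix times $0=T_0<T_1<\cdots$ and call $[T_{r-1}+1..T_r]$ *round* $r$. A scheduler *respects the rounds* if every pair occurs in every round and, for $r\ge2$, all sources used in round $r$ are at least $T_{r-2}$.

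**Theorem 3 (Rate).** Suppose that $\gamma:=\min_j\gamma_j>0$ and the scheduler respects the rounds. Let $K:=\sum_i|w_i|$, $m\ge1$, $0<\varepsilon<1$ and $L:=\lceil\gamma^{-1}\ln(Km/\varepsilon)\rceil$. Then with probability at least $1-\varepsilon$
$$f{\uparrow}m\sqsubseteq d_t\quad\text{for all }t\ge T_{3mL}.$$

**Proof.** Fix $l<m$ and a pair $(i,j)$, and put $a:=f_i(f{\uparrow}l)[j]$. For $b\ge0$ let $M_b$ be the event that

- $f{\uparrow}l\sqsubseteq d_t$ for all $t\in[T_b..T_{b+2}]$, and
- $d_t[j]$ is bad for some $t\in[T_{b+2}..T_{b+3}]$.

*Claim.* $\Pr(M_b\mid H_{T_b})\le1-\gamma$.

*Proof.* Let $u$ be the first time in $[T_b..T_{b+2}]$, if any, at which $d_u[j]$ is good or $f{\uparrow}l\not\sqsubseteq d_u$. Consider the first step of round $b+2$ with the pair $(i,j)$. Its sources are at least $T_b$. If $u$ has not occurred before this step, its view is above $f{\uparrow}l$ and has a bad $j$-th component. So the step is an attempt that proposes a good value. Hence $u$ exists with probability at least $q_j$.

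If $f{\uparrow}l\not\sqsubseteq d_u$, then $M_b$ fails. Otherwise, by Lemma 2, $M_b$ fails with conditional probability at least $(1-q_j)^{c_j-1}$. □

The event $M_b$ is determined by $H_{T_{b+3}}$. So the $L$ events $M_b$ with $b=3lL,3lL+3,\dots,3(l+1)L-3$ all occur with probability at most $(1-\gamma)^L\le\varepsilon/(Km)$. Therefore, with probability at least $1-\varepsilon$, for every $l<m$ and every pair one of these events fails.

Assuming this, we show by induction on $l\le m$ that $f{\uparrow}l\sqsubseteq d_t$ for all $t\ge T_{3lL}$. The case $l=0$ is trivial. Suppose it holds for some $l<m$, and take a pair $(i,j)$ and one of its events $M_b$ that fails. The first condition of $M_b$ holds, so cell $j$ is good throughout $[T_{b+2}..T_{b+3}]$. All later steps have sources at least $T_{b+2}$, so by (1) the cell stays good. Thus $f_i(f{\uparrow}l)[j]\sqsubseteq d_t[j]$ for $t\ge T_{3(l+1)L}$. For $j\notin w_i$ the same follows from the induction hypothesis. Taking the join over $i$ completes the induction. □

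If all contention bounds equal $c$ and $q_j=1/c$, this gives $O(cm\log(Km/\varepsilon))$ rounds for $\varepsilon\le\frac12$. The factor $c$ is unavoidable, whatever the write probability. Indeed, let one cell hold a subset of $[1..c]$, ordered by inclusion, and let $f_i$ add the element $i$. In each round apply every function once, with the start of the round as source. The set gains at most one element per round, although $f{\uparrow}1=[1..c]$.

Next we count attempts, with no assumption about rounds.

**Theorem 4 (Work).** Consider a guarded cell $j$ whose domain has finite height $h$. Write $q,c,\gamma$ for $q_j,c_j,\gamma_j$, and assume $c<\infty$.

(i) The cell is written at most $\binom{c+h}{c}-1$ times.

(ii) If $\gamma>0$, the expected number of attempts on it is at most $h/\gamma$. In particular, for $q=1/c$ there are in expectation at most $ech$ attempts and at most $eh$ writes.

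(iii) For $q=1$ the bound in (i) is attained. For fixed $c$ and $q<1$ the bound $h/\gamma$ is attained up to a factor tending to 1 as $h\to\infty$.

**Proof.** (i) Let the *rank* of $a\in D_j$ be the greatest length of a chain from $\bot$ to $a$. It lies in $[0..h]$. Fix an iteration. Call a write on $j$ at time $u$ *pending at* $t$ if $\sigma_u(j)\le t<u$. The windows of these writes contain $t+1$, so there are at most $c$ of them. Let $R_t$ be the multiset of the ranks of the values they read, padded to size $c$ with copies of the rank of $d_t[j]$.

A write that is pending at $t$ but not at $t-1$ reads $d_t[j]$. So if there is no write on $j$ at time $t$, then $R_t=R_{t-1}$. Suppose there is one, and that it reads a value of rank $r$. Then $R_t$ arises from $R_{t-1}$ by replacing this copy of $r$, and all the padding, by the rank of $d_t[j]$, which exceeds $r$. The multiplicities of $0,\dots,r-1$ do not grow and that of $r$ falls. Hence the vector of multiplicities decreases lexicographically at each write. There are only $\binom{c+h}{c}$ multisets of size $c$ over $[0..h]$.

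(ii) Call an attempt on $j$ at time $t$ *clean* if it succeeds and all later attempts on $j$ whose windows contain $t$ fail. There are at most $c-1$ such later attempts. So, as in Lemma 2, an attempt is clean with probability at least $\gamma$, given $H_{t-1}$.

After a clean attempt at $t$, every write on $j$ has its source for $j$ at least $t$. By induction it reads a value $\sqsupseteq d_t[j]$, and, the cell being guarded, it writes a value $\sqsupset d_t[j]$. The values of the clean attempts thus form a strictly increasing chain strictly above $\bot$. Consequently
$$\gamma\sum_t\Pr(\text{there is an attempt on $j$ at }t)\le\sum_t\Pr(\text{there is a clean attempt on $j$ at }t)\le h .$$
The expected number of writes is $q$ times the expected number of attempts.

(iii) Take a single cell with the domain $[0..h]$ and the function $x\mapsto\min(x+1,h)$. We define a scheduling procedure $S(c,m)$, to be called when the cell holds $m$. For $m=h$ it does nothing. For $m<h$:

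- $S(1,m)$ makes fresh steps until the cell holds $h$;
- for $c\ge2$, $S(c,m)$ records the current time $u$, calls $S(c-1,m)$, makes one step with source $u$ and, if this attempt succeeds, calls $S(c,m+1)$.

The scheduler runs $S(c,0)$ and then makes fresh steps forever. The window of the attempt with source $u$ covers the first recursive call and ends before the second. So by induction $S(c,m)$ obeys the contention bound $c$.

Let $N(c,l)$ be the expected number of attempts in $S(c,h-l)$. Then $N(c,0)=0$, $N(1,l)=l/q$, and for $c\ge2$ and $l\ge1$
$$N(c,l)=N(c-1,l)+1+qN(c,l-1).$$
For $q=1$ the numbers $N(c,l)+1$ satisfy Pascal's recurrence, and $N(c,h)=\binom{c+h}{c}-1$. For $q<1$ we unfold the recurrence to
$$N(c,h)=\sum_{r=0}^{h-1}q^r\bigl(N(c-1,h-r)+1\bigr).$$
If $N(c-1,h)/h$ tends to $\lambda$, then by dominated convergence $N(c,h)/h$ tends to $\lambda/(1-q)$. Since $N(1,h)/h=1/q$, we get $N(c,h)/h\to1/\gamma$. □

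For $c=h$ the worst case thus falls from order $4^h/\sqrt h$ to at most $eh^2$.

## 3 Constraint Propagation

### 3.1 A Generic Algorithm without Locks

The CI algorithm of [1] reapplies a function only when one of its arguments has changed. To obtain a concurrent version, assume that each $f_i$ has a *scheme* $s_i$. This means that $w_i=s_i$ and that the components of $f_i(x)$ in $s_i$ depend only on the components of $x$ in $s_i$. Let $k_j$ be the number of schemes containing $j$. We may assume $k_j\ge1$.

The shared variables are the cells $d[j]$, initially $\bot$, and flags $G[1],\dots,G[k]$, initially true. The operation $\mathbf{try}(j,v)$ is a single action. With probability $1/k_j$ it stores $v$ in $d[j]$ and returns true, and otherwise it only returns false. It does not read the cell. Processor $P_i$, for $i\in[1..k]$, runs the following program with private variables $x$ and $y$.

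**Asynchronous Chaotic Iteration Algorithm (ACI)**

```
while true do
    if G[i] then
        G[i] := false;
        for j in s_i do x[j] := d[j] od;
        y := f_i(x);
        for j in s_i with y[j] ≠ x[j] do
            if try(j, y[j])
            then for l with j in s_l do G[l] := true od
            else G[i] := true
            fi
        od
    fi
od
```

Each access to a shared variable is a separate action. The actions are interleaved by an adversary who sees the past and almost surely lets every processor act infinitely often. One execution of the body of the outer **if** is an *application*. An execution *terminates* when all flags are false and no application is in progress. From then on no shared variable changes.

**Theorem 5 (ACI).** For every adversary the following hold.

(i) Almost surely the successive values of $d$ converge to $\lim F$.

(ii) Every terminating execution ends with the least common fixpoint of $F$ in $d$. If the sequence $f{\uparrow}m$ stabilizes, the algorithm terminates almost surely. Otherwise no execution terminates.

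(iii) If each $D_j$ has finite height $h_j$, the expected number of applications is at most
$$k+2e\sum_{j=1}^n k_jh_j .$$

**Proof.** We begin with an invariant.

*Claim.* Suppose that $G[i]$ is false, $P_i$ is not in an application, and no processor has yet to raise $G[i]$ for a write it has already made. Then $f_i(d)=d$.

*Proof.* Only $P_i$ lowers $G[i]$, so the flag has not been raised since the last application of $f_i$ lowered it. Hence this application executed no **try**, which means that $y$ and $x$ agreed on $s_i$. Also, no cell in $s_i$ has been written since the flag was lowered. So $d$ agrees with $x$ on $s_i$. □

(i) We turn an execution into an asynchronous iteration with guarded cells and $q_j=1/k_j$. An application of $f_i$ contributes one step for each $j\in s_i$. This step is placed at the corresponding **try** if $y[j]\ne x[j]$, and at the evaluation of $f_i$ otherwise. Its source for a cell in $s_i$ is the number of steps that preceded the read of this cell, and its other sources are the latest possible.

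In addition, after each action we insert fresh steps for all pairs $(i,j)$ with $f_i(d)=d$. These are not attempts. Each step is determined by the earlier coins. The sources tend to infinity, because every read serves only finitely many steps. The windows of one processor on one cell are disjoint, so we can take $c_j=k_j$. All cells then satisfy (c).

It remains to check fairness. If $f_i$ is applied infinitely often, its pairs occur infinitely often. Otherwise $G[i]$ is false forever after the last application, since $P_i$ would notice a raised flag. Every outstanding raise is eventually executed, so from then on the Claim applies, and the inserted steps supply the pairs of $f_i$. Now (i) follows from the Asynchronous Iteration Theorem 1.

(ii) On termination $d$ is a common fixpoint by the Claim, and $d\sqsubseteq f{\uparrow}t$ for some $t$ by Lemma 1. By Note 1 the sequence $f{\uparrow}m$ stabilizes at $d$, and $d$ is the least common fixpoint.

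Conversely, suppose that this sequence stabilizes. By Corollary 1, almost surely $d$ equals the least common fixpoint from some moment on. Applications that start later raise no flags, so the execution terminates.

(iii) Each application lowers a raised flag, so the number of applications is at most $k$ plus the number of raises. A write on $j$ causes $k_j$ raises and a failed attempt causes one. By the Work Theorem 4(ii), cell $j$ accounts in expectation for at most $k_j\cdot eh_j+ek_jh_j$ raises. □

The same counting gives the bound $k+\sum_jk_jh_j$ for the sequential CI algorithm. So arbitrary concurrency increases this bound by a factor of at most $2e$.

If **try** always stored its value, the algorithm would be exponential in the worst case. Indeed, $c$ processors, each with a copy of the function from Theorem 4(iii), can execute $S(c,0)$. In $S(c,m)$, processor $P_c$ is paused just before its store while $P_1,\dots,P_{c-1}$ execute $S(c-1,m)$. It then stores its value and raises all flags.

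### 3.2 Domain and Constraint Reduction

In the applications of [1], each component is a subset of a variable domain, or of a constraint, of a constraint satisfaction problem. The order is reverse inclusion, and the $f_i$ are monotonic reduction functions, which shrink these sets without losing solutions. The Domain Reduction and Constraint Reduction Theorems of [1] state that the problem determined by $\lim F$ has the same solutions as the original one.

By Lemma 1, at every moment of an asynchronous iteration the stored sets lie between those of $\lim F$ and the original ones. So every intermediate problem has these solutions too, and Theorems 1 and 5 apply to both kinds of reduction.

**Example 2.** Consider $k$ binary constraints over domains with at most $v$ elements, each domain being stored in one cell. Let $f_i$ delete the values that have no support in the $i$-th constraint. Then $h_j\le v$ and $\sum_jk_j=2k$. So the ACI algorithm achieves arc consistency with at most $k(1+4ev)$ applications in expectation, under any adversary. □

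## 4 Concluding Remarks

### 4.1 Related Work

The description of delays by means of sources comes from Chazan and Miranker [6] and Baudet [3]. Cousot [8] studied asynchronous iterations of monotonic operators on complete lattices, and Üresin and Dubois [17] gave convergence conditions for discrete data. In these works each component is updated by its own function. This is case (a) of Definition 4, for which we claim no novelty. Monfroy and Réty [14] adapted Apt's framework to processors that exchange messages. Lee and Welch [13] ran iterations in the style of [17] on registers whose reads are outdated at random.

Nasre, Burtscher and Pingali [15] used monotonicity to dispense with atomic instructions in graph algorithms. The closest general results are those of Talbot, Pinel and Bouvry [16] and of Garg and Garg [11], and case (b) is essentially theirs.

The completeness theorem of [16] concerns guarded loads and stores. It assumes that the fixpoint is reachable in finitely many steps, as it is under the finite chain property. Example 1 shows that on other domains it is not enough that the sequential iterations reach the fixpoint.

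In [11] the lattices are finite. The execution is sequential, or proceeds in rounds with guarded writes, or has one writer per cell and bounded delays. These settings are instances of Theorem 1. Our case (c) needs neither a chain condition, nor a guard, nor a single writer. To our knowledge this case, for $c_j>1$, is new, as are Theorems 2–5.

Probabilistic writes are a known device. They were used for consensus by Chor, Israeli and Li [7] and by Aspnes [2]. The event that one write succeeds while the pending ones fail, which underlies Lemma 2 and Theorem 4(ii), is taken from this line of work. Bender et al. [4] use randomized stores to implement registers that perform well under contention.

The proof in the next subsection adapts the covering argument of Burns and Lynch [5]. Related space bounds for emulating single-writer memory appear in [10] and [12].

### 4.2 The Role of the Coins

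We assumed that the scheduler cannot react to a coin before the corresponding store takes place. This holds, for example, if the interleaving of the processors is independent of the coins and a dropped store is replaced by an idle action. We now show that no local computation can replace this assumption if the processors may not wait for each other.

A *plain protocol* on $D$ has processors $P_1,\dots,P_k$, finitely many shared cells that can hold arbitrary values, and a map that decodes the contents of the cells as an element of $D$. The protocol does not depend on $F$, except that $P_i$ can evaluate $f_i$ at arguments of its choice. Private memory is unlimited.

An action is a read of one cell, a write to one cell, an evaluation, or a coin toss. The next action of a processor is determined by its private state, which the adversary sees. Deterministic protocols are a special case.

Call a protocol *resilient* if for every $F$ and every adversary, fair or not, almost surely:

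- (R1) the decoded value is always below $\lim F$;
- (R2) if $P_i$ acts infinitely often, then each $f_i^m(\bot)$ is an eventual lower bound of the decoded values.

With probabilistic writes one cell suffices for this. Let each $P_i$ repeatedly read the cell and attempt, with probability $1/k$, to store the result of $f_i$. The contention is at most $k$, so (R1) and (R2) follow from Lemmas 1 and 4.

A plain protocol can do it with $k$ cells. The decoded value is their join, and $P_i$ repeatedly reads all cells, applies $f_i$ to the join, and writes the result to cell $i$.

**Theorem 6 (Space).** For every $k$ there is an $\sqcup$-po on which every resilient plain protocol has at least $k$ cells.

**Proof.** Let $W:=[1..k]\times\{0,1\}^*$ and $D:=(\mathbb N\cup\{\omega\})\times\mathcal P(W)$, ordered by $\le$ and $\subseteq$. Given infinite binary sequences $\alpha_1,\dots,\alpha_k$, put $f_i(\omega,X):=(\omega,W)$ and, for finite $m$,
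$$f_i(m,X):=\bigl(m+1,\ X\cup\{(i,u)\mid u\text{ is a prefix of }\alpha_i,\ |u|\le m\}\bigr).$$
These functions are inflationary and monotonic. The second component of $\lim F$ consists of all $(i,u)$ with $u$ a prefix of $\alpha_i$.

Choose the bits of the $\alpha_i$ independently and uniformly. By Fubini's theorem (R1) and (R2) still hold almost surely. An evaluation inspects finitely many bits, and we include these in the history. There are then countably many finite histories, and given any of them the remaining bits are independent and uniform.

We define strategies $A_0,\dots,A_k$ for the adversary. The strategy $A_j$ schedules and consults only $P_1,\dots,P_j$, and if it stops, these processors are about to write to $j$ distinct cells. The strategy $A_0$ stops at once. The strategy $A_{j+1}$ repeats the following *pass*:

1. run $A_j$, and let $C$ be the set of cells to which $P_1,\dots,P_j$ are about to write;
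2. if $P_{j+1}$ is about to write to a cell outside $C$, stop;
3. let $P_{j+1}$ act once, and then let $P_1,\dots,P_j$ perform their writes.

We show by induction that $A_j$, started after any finite history, stops almost surely. For $j=k$ this proves the theorem.

Assume it for $j$, and consider the event that $A_{j+1}$ does not stop. On this event there are almost surely infinitely many passes, so $P_{j+1}$ acts infinitely often. Let $U$ be the set of strings $u$ such that $(j+1,u)$ belongs to the decoded set at the end of some pass. By (R1) and (R2), $U$ is almost surely the set of prefixes of $\alpha_{j+1}$.

Compare this with the execution from the same history in which item 2 and the action of $P_{j+1}$ are omitted from every pass, while $P_1,\dots,P_j$ have the same bits and coins. Anything $P_{j+1}$ writes in item 3 is overwritten before another processor reads it. So, as long as $A_{j+1}$ has not stopped, the cells and the states of $P_1,\dots,P_j$ agree in the two executions at the end of each pass.

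Hence on our event $U$ equals the corresponding set $U'$ of the second execution. But $U'$ is independent of the infinitely many bits of $\alpha_{j+1}$ that were not inspected at the start. So it equals the set of prefixes of $\alpha_{j+1}$ with probability 0. Thus $A_{j+1}$ stops almost surely. □

### 4.3 Assessment and Future Work

The limit of chaotic iteration is preserved under overlapping applications whenever all cells are safe, and every unsafe kind of cell admits a counterexample. Under bounded contention any cell can be made safe by dropping writes, and on finite domains this also removes an exponential worst case.

Some matters remain outside our analysis. The ACI algorithm is analysed for interleaved accesses to the flags, and it does not itself detect termination. Its work bound counts applications and not idle tests of the flags. Finally, the best write probability depends on the contention bound. In the ACI algorithm this bound can be read off the schemes, but with outdated reads it may be unknown. Any fixed $q_j<1$ still gives convergence. We do not know whether a rule that tunes $q_j$ during the execution can retain the bound $O(c_jh_j)$.

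## References

1. K. R. Apt. The essence of constraint propagation. *Theoretical Computer Science* 221, 1999. arXiv:cs/9811024.
2. J. Aspnes. A modular approach to shared-memory consensus, with applications to the probabilistic-write model. *Distributed Computing* 25, 2012.
3. G. M. Baudet. Asynchronous iterative methods for multiprocessors. *Journal of the ACM* 25, 1978.
4. M. A. Bender, G. E. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman and R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.
5. J. E. Burns and N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation* 107, 1993.
6. D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications* 2, 1969.
7. B. Chor, A. Israeli and M. Li. Wait-free consensus using asynchronous hardware. *SIAM Journal on Computing* 23, 1994.
8. P. Cousot. Asynchronous iterative methods for solving a fixed point system of monotone equations in a complete lattice. Research Report 88, IMAG, Grenoble, 1977.
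9. P. Cousot and R. Cousot. Automatic synthesis of optimal invariant assertions: mathematical foundations. *ACM Symposium on Artificial Intelligence and Programming Languages*, 1977.
10. C. Delporte-Gallet, H. Fauconnier, E. Gafni and S. Rajsbaum. Linear space bootstrap communication schemes. *Theoretical Computer Science* 561, 2015.
11. V. K. Garg and R. Garg. Computing least fixed points with overwrite semantics in parallel and distributed systems. arXiv:2602.10486, 2026.
12. D. Imbs, P. Kuznetsov and T. Rieutord. Progress-space tradeoffs in single-writer memory implementations. arXiv:1709.01879, 2017.
13. H. Lee and J. L. Welch. Randomized registers and iterative algorithms. *Distributed Computing* 17, 2005.
14. E. Monfroy and J.-H. Réty. Chaotic iteration for distributed constraint propagation. *ACM Symposium on Applied Computing*, 1999.
15. R. Nasre, M. Burtscher and K. Pingali. Atomic-free irregular computations on GPUs. *GPGPU-6*, 2013.
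16. P. Talbot, F. Pinel and P. Bouvry. A variant of concurrent constraint programming on GPU. *AAAI*, 2022. arXiv:2207.12116.
17. A. Üresin and M. Dubois. Parallel asynchronous algorithms for discrete data. *Journal of the ACM* 37, 1990.
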